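# Plug-in tests for DC microgrids: undecidability of line-independent stability with periodic controllers or many conductors

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

We study whether plug-in requests in a DC microgrid (mG) can be judged exactly without knowing the lines. A finite catalog of controlled Distributed Generation Units (DGUs) is Plug-and-Play (PnP) stable if every mG assembled from it with resistive lines is asymptotically stable. We prove that this property is undecidable for averaged Buck converters in two settings: one conductor with linear periodic controllers on a common clock, and 13 conductors with linear time-invariant controllers. In both settings there is one fixed PnP stable catalog for which no algorithm can tell safe requests from requests that destabilize a radial mG through a single new DGU. When the catalog is part of the input, the largest safe gain of a new DGU cannot be approximated within any constant factor. The proof shows that a feeder with rapidly increasing conductances multiplies matrices, and that no other network can produce a larger loop gain.

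## 1 Introduction

The size, topology and line parameters of a DC mG change during its life. It is therefore desirable to approve a DGU once, for all the networks it may join. In the PnP scheme of [2], approval depends on the adjacent lines. Tucci, Riverso and Ferrari-Trecate [1] removed this dependence: a request is granted when a local Linear Matrix Inequality (LMI) yields a controller with nonzero integral gain, and stability follows for every connected resistive network. They assessed the conservativeness of their test numerically.

Much later work aims at denying fewer harmless requests. The available tools include passivity [3], frequency-dependent phase rotations [4], quadratic constraints [5, 6], and matrix multipliers, which can be sought by semidefinite programming [7, 8]. These are sufficient conditions. It is natural to ask whether their refinement can end in an exact test, or at least in one with bounded conservativeness. Limits caused by missing information are studied in [9]. Here the test knows all DGU models exactly and has unlimited computing time.

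In this paper we show that the answer is negative in two settings. The first has the electrical model of [1], with linear periodic controllers on a common clock. The second has Linear Time-Invariant (LTI) controllers and lines with 13 identical conductors. In both we prove the following.

- For one fixed PnP stable catalog, safety of a plug-in request is undecidable (Theorem 2).
- For every integer $K\ge2$, given a PnP stable catalog, no algorithm can tell whether the largest safe gain of a new DGU is $1$ or at least $K$ (Theorem 3).
- Hence every algorithmic test that grants only safe requests is arbitrarily conservative on some catalogs (Corollary 1).

The closest results known to us concern switched systems, where boundedness of matrix products [10] and uniform stability in continuous time [11] are undecidable. There, a switching signal supplies the order of the matrices. In an mG the wiring is constant and the lines are reciprocal, so no order is given. Our main step (Theorem 1) shows that the worst case over all resistive networks nevertheless equals a worst case over matrix products.

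Several ingredients are borrowed. The encoding of words by matrices is due to Paterson [12], and we use it in the quadratic form found in [13, 14]. Undecidability with a gap goes back to Condon and Lipton [15]. Our stability estimate is a form of block diagonal dominance [16].

The results are worst-case statements about exactly specified controllers and resistive lines. With one conductor and LTI controllers the problem is decidable (Appendix B). We leave open the LTI case with 2 to 12 conductors.

Section 2 gives the model. Section 3 relates mGs to matrix products, and Section 4 derives the consequences for plug-in tests.

**Notation.** We write $\iota=\sqrt{-1}$. The $k$-th unit vector is $e_k$, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. A matrix $P$ is *nonexpansive* for a norm $p$ on $\mathbb C^d$ if $p(Pv)\le p(v)$ for all $v$. A transfer function applied to a signal denotes the output of a minimal realization.

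## 2 DC microgrid model

### 2.1 Electrical model

Each DGU has $m$ Buck converters, one per conductor. Under the averaging and quasi-stationary line approximations of [1], DGU $i$ obeys

$$
C_t\dot V_i=I_{ti}-I_{Li}-\sum_j w_{ij}(V_i-V_j),\qquad L_t\dot I_{ti}=-V_i-R_tI_{ti}+V_{ti}. \tag{1}
$$

The voltage $V_i$, filter current $I_{ti}$, load current $I_{Li}$ and command $V_{ti}$ belong to $\mathbb R^m$. The scalar $w_{ij}=w_{ji}\ge0$ is the line conductance, and it is zero if there is no line. The model of [1] is the case $m=1$. An mG is *radial* if its graph is a tree.

### 2.2 Catalogs and plug-in requests

A *type* consists of positive rational converter parameters and a linear controller computing $V_{ti}$ from $V_i$, $I_{ti}$ and the local reference. References and loads do not affect stability, so we set them to zero. A DGU of type $a$ then has the form

$$
C_a\dot V_i=H_a\xi_i-\sum_jw_{ij}(V_i-V_j),\qquad \dot\xi_i=F_a(t)\xi_i+B_a(t)V_i, \tag{2}
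$$

where $\xi_i$ collects $I_{ti}=H_a\xi_i$ and the controller state. We consider two settings.

- **(P)** $m=1$, and the entries of $F_a,B_a$ are $2\pi$-periodic trigonometric polynomials with rational coefficients. All DGUs use the same time $t$.
- **(M)** $F_a,B_a$ are constant rational matrices. In Section 4 we take $m=13$.

The *multipliers* of an mG are the eigenvalues of its transition matrix over $[0,2\pi]$. The mG is asymptotically stable if they all have modulus below one, and *exponentially unstable* if one has modulus above one.

A *catalog* $\mathcal C$ is a finite set of types. It is *PnP stable* if every finite mG with types in $\mathcal C$ is asymptotically stable, for all conductances. Given such a catalog, a further type $\Sigma^\star$ is called

- *safe* if $\mathcal C\cup\{\Sigma^\star\}$ is PnP stable;
- *harmful* if some radial mG with types in $\mathcal C$ becomes exponentially unstable when one DGU of type $\Sigma^\star$ is attached through one line.

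**Problem 1.** Given a PnP stable catalog and a requested type $\Sigma^\star$, decide whether $\Sigma^\star$ is safe.

## 3 Microgrids that multiply matrices

### 3.1 Local controllers

Fix integers $d\ge2$ and $K,M\ge1$, and let $\Gamma=KM^2$. To each $d\times d$ *coupling matrix* $P$ we associate two types $\Sigma_+(P)$ and $\Sigma_-(P)$. At selected frequencies they have the admittance

$$
Y^\circ=(1\pm\iota\beta)I-P, \tag{3}
$$

for a constant $\beta\in(0,1)$. The parameters $L_t,R_t$ are arbitrary. We normalize $C_t$, since scaling all admittances and conductances by a common factor leaves the dynamics unchanged.

**Setting (M).** Let $m=d$, $C_t=2$, $\beta=\frac12$ and $c_\pm=1\mp\frac12$. The controller is

$$
V_t=\big(1-(2+c_\pm)L_t\big)V+(R_t-L_t)I_t+c_\pm L_t\chi+L_t\frac{4s(s-1)}{(s+1)^4}PV,\qquad \dot\chi=V_{ref}-V .
$$

This is the PI structure of [1] on each conductor, plus a filtered cross-feedback. By (1), the admittance of the DGU is $y_\pm(s)I-g(s)P$, where

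$$
y_\pm(s)=2s+\frac{c_\pm}{s}+\frac{2}{s+1},\qquad g(s)=\frac{4s(s-1)}{(s+1)^5}. \tag{4}
$$

At $s=\iota$ it equals (3).

**Setting (P).** The $d$ conductors are replaced by $d$ carrier frequencies on one conductor. Put $\omega_n=n+\frac14$ for $n\in\mathbb Z$. The carriers are $\omega_1,\dots,\omega_d$. Let $C_t=\beta$ and

$$
y_\pm(s)=\beta s+\frac\beta s+\frac1{1+\beta s}+\frac{\rho_\pm(s)}{(1+s)^{4d+1}} .
$$

Here $\rho_\pm$ is the real polynomial of degree at most $4d-1$ determined by the Hermite conditions

$$
y_\pm(\iota\omega_k)=1\pm\iota\beta,\qquad y_\pm'(\iota\omega_k)=0,\qquad k=1,\dots,d . \tag{5}
$$

At the carriers, the sum of the first three terms of $y_\pm$ has value $1+O(\beta)$ and derivative $O(\beta)$. So the coefficients of $\rho_\pm$ are $O(\beta)$, and they are rational when $\beta$ is. We can therefore fix a small rational $\beta$, depending only on $d$, such that

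$$
\operatorname{Re}y_\pm(\iota\omega)\ge\frac1{2(1+\omega^2)}\qquad(\omega\neq0). \tag{6}
$$

The minimum principle, applied to the last two terms of $y_\pm$, then gives $\operatorname{Re}y_\pm(s)>0$ whenever $\operatorname{Re}s\ge0$ and $s\ne0$.

For a rational $\varepsilon\in(0,\frac12]$, to be fixed in Proposition 2, define

$$
G(s)=\Big(\frac{\varepsilon}{s+\varepsilon}\Big)^2\prod_{h\in\{\frac12,1,\frac32,\dots,2d+\frac12\}}\Big(\frac{s^2+h^2}{(s+h)^2}\Big)^2 .
$$

Then $G(0)=1$ and $|G(\iota\omega)|\le\varepsilon^2/(\varepsilon^2+\omega^2)$. With $\tilde V=V-V_{ref}$, the controller is

$$
\begin{aligned}
I^{ref}&=-\big(y_\pm(s)-\beta s\big)\tilde V+\sum_{k,l=1}^d2\operatorname{Re}\Big[P_{kl}\,e^{\iota(k-l)t}\,G(s-\iota\omega_l)\tilde V\Big],\\
V_t&=V+R_tI_t+L_t\big(\dot I^{ref}+I^{ref}-I_t\big).
\end{aligned} \tag{7}
$$

All filters are strictly proper, so $\dot I^{ref}$ is computed from the filter states and $\tilde V$. The error $I_t-I^{ref}$ decays as $e^{-t}$. For rational $P$, (7) is a controller of the kind allowed in (P). It is a real controller for complex $P$ as well.

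In both settings the controllers have integral action, so a stable mG tracks constant references under constant loads. Moreover, if $V_i\equiv0$ for all $i$, then $I_{ti}\equiv0$ and the stable filter states decay, which forces the integrator states to tend to zero. Hence *a mode whose multiplier has modulus at least one has nonzero voltages*.

The coupling matrices will come from the following data. For a finite set $\mathcal P$ of matrices, $\mathcal P^*$ denotes the set of their finite products, including $I$.

**Assumption 1.** The finite set $\mathcal P\subset\mathbb Q^{d\times d}$ and the vector $b\in\mathbb Q^d$ satisfy:

1. $P^2=P$ and $Pe_d=e_d$ for all $P\in\mathcal P$;
2. $\|\Pi\|\le M$ and $e_d^T\Pi b\ge0$ for all $\Pi\in\mathcal P^*$;
3. $\|b\|\le1$ and $b_d=0$.

With $E=e_de_d^T$, define a catalog, a request with gain $\kappa\ge0$, and a number $\gamma$ by

$$
\mathcal C(\mathcal P)=\big\{\Sigma_\pm(P):P\in\mathcal P\cup\{0,E\}\big\},\qquad \Sigma^\star(\kappa)=\Sigma_+(\kappa be_d^T),\qquad \gamma=\sup_{\Pi\in\mathcal P^*}e_d^T\Pi b .
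$$

We will show that, for $\kappa\le K$, the request is safe exactly when $\kappa\gamma\le1$.

### 3.2 Conditions for stability of all mGs

The certificate is a norm shared by all DGUs.

**Lemma 1.** Under Assumption 1, there is a norm $p$ on $\mathbb C^d$ with

$$
\|v\|\le p(v)\le\Gamma\|v\| \tag{8}
$$

for which all matrices in $\mathcal P\cup\{0,E\}$ are nonexpansive. If $0\le\kappa\le K$ and $\kappa\gamma\le1$, then $\kappa be_d^T$ is nonexpansive too.

*Proof.* Let

$$
p(v)=\sup_{\Pi\in\mathcal P^*}\max\big\{KM|e_d^T\Pi v|,\ \|\Pi v\|\big\}.
$$

The bounds (8) and the claim for $\mathcal P$ follow from the definition. Since $p(v)\ge KM|v_d|$, a matrix $qe_d^T$ is nonexpansive whenever $p(q)\le KM$. This holds for $q=e_d$. It also holds for $q=\kappa b$, because $p(\kappa b)\le\max\{KM\kappa\gamma,\kappa M\}$. ∎

The next lemma removes the lines from all estimates.

**Lemma 2.** Let $y_iv_i+\sum_jw_{ij}(v_i-v_j)=f_i$ on a finite graph, with complex scalars $y_i$. If node $i$ maximizes a norm $p(v_i)$, then

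$$
(\operatorname{Re}y_i)\,p(v_i)\le p(f_i).
$$

The inequality is strict if $v_i\neq0$ and $\operatorname{Im}y_i\ne0$.

*Proof.* Put $D=\sum_jw_{ij}$. The triangle inequality gives $|y_i+D|\,p(v_i)\le p(f_i)+Dp(v_i)$. Moreover $|y_i+D|\ge\operatorname{Re}y_i+D$, strictly if $y_i$ is not real. ∎

**Proposition 1.** In setting (M), an mG is asymptotically stable if its coupling matrices are nonexpansive for a common norm.

*Proof.* Let $s$ be an eigenvalue with $\operatorname{Re}s\ge0$. Its voltages $v_i$ are not all zero, so the integrators exclude $s=0$. Apply Lemma 2 with $f_i=g(s)P_iv_i$. For one of the two signs we get $\operatorname{Re}y_\pm(s)\le|g(s)|$, strictly if $y_\pm(s)$ is not real.

On the other hand, $|s-1|\le|s+1|$ and $2|s|\le1+|s|^2\le|s+1|^2$. Therefore

$$
|g(s)|\le\frac{4|s|}{|s+1|^4}\le\frac2{|s+1|^2}\le\operatorname{Re}y_\pm(s).
$$

The middle inequality is strict unless $s\in\{\iota,-\iota\}$, and at these points $y_\pm(s)$ is not real. Both cases give a contradiction. ∎

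In setting (P), consider a mode $V_i(t)=\sum_{n\in\mathbb Z}v_{i,n}e^{(z+\iota\omega_n)t}$ with $\operatorname{Re}z\ge0$. Comparing Fourier coefficients in (1) and (7) gives

$$
\begin{aligned}
&y_i(z+\iota\omega_n)v_{i,n}+\sum_jw_{ij}(v_{i,n}-v_{j,n})\\
&\quad=\sum_{k,l=1}^d\Big[P_{i,kl}\,G\big(z+\iota(n-k)\big)v_{i,n-k+l}+\overline{P_{i,kl}}\,G\big(z+\iota(n+k+\tfrac12)\big)v_{i,n+k-l}\Big].
\end{aligned} \tag{9}
$$

If $z+\iota\omega_n=0$, the integrators give $v_{i,n}=0$ in place of (9).

Call the harmonics $1,\dots,d$ *active* and the others *idle*, and put $\hat v_i=(v_{i,1},\dots,v_{i,d})$. The first terms in the brackets with $n=k$ together form $G(z)P_i\hat v_i$. We call all other terms *spurious*.

Each spurious term contains a factor $G(z+\iota h)$ with $h\in\frac12\mathbb Z\setminus\{0\}$ and $|h-n|\le d+\frac12$. If either $n$ or the harmonic appearing in that term is active, then $|h|\le2d+\frac12$, so $G$ has a double zero at $\iota h$.

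**Proposition 2.** In setting (P), there is a rational $\varepsilon>0$, depending only on $d$ and $\Gamma$, with the following property. An mG is asymptotically stable if its coupling matrices, real or complex, are nonexpansive for a common norm satisfying (8).

*Proof.* The constants $c,c_1,c_2,c_3$ below depend only on $d$ and $\Gamma$. By (8), $|P_{i,kl}|\le\Gamma$.

Suppose that a multiplier lies on the unit circle. After conjugating the mode if necessary, (9) holds with $z=\iota\nu$ and $|\nu|\le\frac14$. Let

$$
A=\max_ip(\hat v_i),\qquad B=\sup_{i,\ n\text{ idle}}|v_{i,n}| .
$$

These numbers are finite and not both zero.

In a spurious term $|h+\nu|\ge\frac14$, so its coefficient has modulus at most $c\varepsilon^2/(1+n^2)$. By (6), the real part of $y_i$ in (9) is at least $1/(4(1+n^2))$. The scalar case of Lemma 2, applied to each idle harmonic, gives

$$
B\le c_1\varepsilon^2(A+B). \tag{10}
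$$

Require $c_1\varepsilon^2\le\frac12$. Then $B\le A$, and hence $A>0$.

The same argument for each active harmonic gives $A\le c(|G(\iota\nu)|+\varepsilon^2)A$. Since $\varepsilon^2+\nu^2\le1$, the bound on $G$ yields

$$
\varepsilon^2+\nu^2\le c_2\varepsilon^2 . \tag{11}
$$

Now consider the active equations together. By (5) and the double zeros of $G$, they read

$$
(1\pm\iota\beta)\hat v_i+\sum_jw_{ij}(\hat v_i-\hat v_j)=G(\iota\nu)P_i\hat v_i+f_i,\qquad p(f_i)\le c_3\nu^2A .
$$

The strict form of Lemma 2 gives

$$
1<\frac{\varepsilon^2}{\varepsilon^2+\nu^2}+c_3\nu^2 .
$$

Thus $\nu\ne0$ and $c_3(\varepsilon^2+\nu^2)>1$. This contradicts (11) once we also require $c_2c_3\varepsilon^2\le1$.

So no multiplier lies on the unit circle. The same holds when every $P_i$ is replaced by $\theta P_i$, with $0\le\theta\le1$. At $\theta=0$ the mG is time-invariant. It is then asymptotically stable, because the integrators exclude the eigenvalue zero, and Lemma 2 with $\operatorname{Re}y_\pm>0$ excludes the rest of the closed right half-plane. Continuity of the multipliers in $\theta$ completes the proof. ∎

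From now on $\varepsilon$ is fixed as in this proof.

### 3.3 Construction of an unstable mG

It is convenient to put several DGUs on one bus. In an *aggregated mG*, bus $i$ carries a real multiplicity $\mu_{ia}>0$ of each of its types $a$, and

$$
\Big(\sum_a\mu_{ia}C_a\Big)\dot V_i=\sum_a\mu_{ia}H_a\xi_{ia}-\sum_jw_{ij}(V_i-V_j),\qquad\dot\xi_{ia}=F_a(t)\xi_{ia}+B_a(t)V_i .
$$

The following singular perturbation result is proved in Appendix A.

**Lemma 3.** Consider an exponentially unstable aggregated mG.

**(a)** Suppose the multiplicities are integers. Replace each bus by a star of the corresponding DGUs, with any one of them at the center, and attach the original lines to the centers. The result is exponentially unstable if the common conductance of the star lines is large enough.

**(b)** For every $R>0$, there is an exponentially unstable mG with the same types in which all lines have resistance $R$.

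For an aggregated mG, define the matrix $T$ from the admittances (3) by

$$
(Tv)_i=\sum_a\mu_{ia}Y_a^\circ v_i+\sum_jw_{ij}(v_i-v_j),\qquad v_i\in\mathbb C^d .
$$

We now make $T$ singular. Along a feeder whose conductances grow quickly, currents pass forward, and each bus applies its matrix $P$ to them. The last coordinate is absorbed only at the first bus, so it returns there and closes a feedback loop.

**Proposition 3.** Let Assumption 1 hold and $\kappa\gamma>1$. There is an aggregated mG on a tree, with integer multiplicities and two adjustable conductances $w=(w_+,w_-)$, such that:

1. exactly one DGU has type $\Sigma^\star(\kappa)$, it shares its bus with another DGU, and all other DGUs have types in $\mathcal C(\mathcal P)$;
2. on the boundary of a closed topological disc $\mathcal W\subset(0,\infty)^2$, the function $\det T(w)$ does not vanish and has nonzero winding number.

*Proof.* Choose $P_1,\dots,P_{\ell-1}\in\mathcal P$ with $\kappa e_d^TP_{\ell-1}\cdots P_1b>1$, and put $P_\ell=E$. By idempotence,

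$$
J_i:=\big(I+\tau(I-P_i)\big)^{-1}=P_i+\frac{I-P_i}{1+\tau}\qquad(\tau>0).
$$

Fix an even integer $\tau$ so large that $\phi_\infty:=e_d^TJ_{\ell-1}\cdots J_1b$ satisfies $\kappa\phi_\infty>1$. For integers $\Lambda\ge1$ and $\mu>\kappa\phi_\infty$, build the following tree.

- Bus $0$ carries one unit of $\Sigma^\star(\kappa)$ and one of $\Sigma_-(E)$.
- Bus $i=1,\dots,\ell$ carries $\tau\Lambda^{i+1}/2$ units of each of $\Sigma_+(P_i)$ and $\Sigma_-(P_i)$. It is joined to bus $i-1$ with conductance $\Lambda^i$.
- Two side buses carry $\mu$ units of $\Sigma_+(0)$ and of $\Sigma_-(0)$, respectively. They are joined to bus $0$ with conductances $w_+$ and $w_-$.

Eliminating the side buses adds $\zeta I$ at bus $0$, where

$$
\zeta(w)=\sum_\pm\frac{w_\pm\,\mu(1\pm\iota\beta)}{w_\pm+\mu(1\pm\iota\beta)} .
$$

The remaining path has shunt admittance $(2+\zeta)I-E-\kappa be_d^T$ at bus $0$, and $\tau\Lambda^{i+1}(I-P_i)$ at bus $i$. Its determinant $\Delta(\zeta)$ is a polynomial in $\zeta$. Moreover, $\det T(w)$ equals $\Delta(\zeta(w))$ times a continuous factor without zeros.

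We look for a real root of $\Delta$. Separate the last coordinate by writing

$$
v_i=\begin{bmatrix}\Lambda^{-i-1}q_i\\ r_i\end{bmatrix},\qquad P_i=\begin{bmatrix}Q_i&0\\ \psi_i^T&1\end{bmatrix},\qquad b=\begin{bmatrix}\hat b\\0\end{bmatrix}.
$$

Note that $Q_\ell=0$ and $\psi_\ell=0$. The first $d-1$ equations at the buses are

$$
\begin{aligned}
q_0+\Lambda^{-1}\big((2+\zeta)q_0-q_1\big)&=\kappa r_0\hat b,\\
\big(I+\tau(I-Q_i)\big)q_i+\Lambda^{-1}(q_i-q_{i+1})&=q_{i-1}\qquad(0<i<\ell),\\
(\tau+\Lambda^{-1})q_\ell&=q_{\ell-1}.
\end{aligned} \tag{12}
$$

As $\Lambda\to\infty$, this tends to an invertible block triangular system, uniformly for $\zeta\in[0,\kappa\phi_\infty]$. For large $\Lambda$ it therefore has the unique solution $q_i=\kappa r_0\hat q_i(\zeta)$, with $\hat q_i$ real and continuous on this interval.

Let $\mathcal L$ be the Laplacian of the path. The equations for the last coordinate are

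$$
(\mathcal Lr)_0=-(1+\zeta)r_0,\qquad(\mathcal Lr)_i=\tau\psi_i^Tq_i\quad(i\ge1).
$$

Those with $i\ge1$ determine $r_1,\dots,r_\ell$ from $r_0$. The remaining equation can be replaced by the sum of all of them. Hence

$$
\Delta(\zeta)=0\iff1+\zeta=\kappa\phi(\zeta),\qquad\phi(\zeta):=\tau\sum_{i=1}^{\ell-1}\psi_i^T\hat q_i(\zeta). \tag{13}
$$

Put $o_i=\tau\sum_{1\le k\le i}\psi_k^T\hat q_k$. In the limit $\Lambda\to\infty$, (12) gives $(\hat q_0,o_0)=b$ and

$$
\big(I+\tau(I-P_i)\big)\begin{bmatrix}\hat q_i\\o_i\end{bmatrix}=\begin{bmatrix}\hat q_{i-1}\\o_{i-1}\end{bmatrix}\qquad(0<i<\ell).
$$

So $\phi=o_{\ell-1}$ tends uniformly to $\phi_\infty$. Fix $\Lambda$ so large that $1+\zeta-\kappa\phi(\zeta)$ is negative at $\zeta=0$ and positive at $\zeta=\kappa\phi_\infty$. By (13), $\Delta(0)\neq0$, and $\Delta$ has a root $\zeta_0\in(0,\kappa\phi_\infty)$.

On the diagonal $w_+=w_-$, the function $\zeta(w)$ is real and runs from $0$ to $2\mu$. So it equals $\zeta_0$ at some point $(w_0,w_0)$. Its partial derivatives there are

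$$
\Big(\frac{\mu(1\pm\iota\beta)}{w_0+\mu(1\pm\iota\beta)}\Big)^2 .
$$

They are conjugate, and the first has argument in $(0,2\arctan\beta)\subset(0,\pi/2)$. They are therefore linearly independent over $\mathbb R$, and $w\mapsto\zeta(w)$ is a local diffeomorphism. Let $\mathcal W$ be the local preimage of a small closed disc centered at $\zeta_0$. The argument principle gives the second claim. ∎

**Theorem 1.** Let Assumption 1 hold and $0\le\kappa\le K$. In both settings, $\mathcal C(\mathcal P)$ is PnP stable. The request $\Sigma^\star(\kappa)$ is safe if $\kappa\gamma\le1$ and harmful if $\kappa\gamma>1$.

*Proof.* The stability claims follow from Lemma 1 and Propositions 1 and 2.

Let $\kappa\gamma>1$ and take the aggregated mG of Proposition 3. We construct a matrix $T(\sigma,w)$, continuous for $w\in\mathcal W$ and small $\sigma\ge0$, with $T(0,w)=T(w)$. Its null vectors will give modes whose multipliers have modulus $e^{2\pi\sigma}$.

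In setting (M), take the nodal admittance matrix at $s=\sigma+\iota$.

In setting (P), write (9) for the aggregated mG, with $z=\sigma$, as $Z_nv_n=f_n$. Here $v_n$ collects the $n$-th harmonics of all buses. Each $Z_n$ is invertible by Lemma 2. The capacitors give $\|Z_n^{-1}\|=O(|n|^{-1})$, and the coefficients in $f_n$ are $O(n^{-2})$, uniformly for $\sigma\in[0,1]$ and $w\in\mathcal W$. Hence

$$
v\mapsto(Z_n^{-1}f_n)_{n\text{ idle}}
$$

is a bounded operator on bounded sequences, and it is norm-continuous in $(\sigma,w)$.

At $\sigma=0$ this operator does not involve the active harmonics, by the zeros of $G$. Its norm is at most $\frac12$, by the proof of (10). Indeed, that proof uses only (6) and $|P_{kl}|\le\Gamma$, which holds for all present types, and both sides of the estimate scale with the total multiplicity of a bus.

For small $\sigma$, the idle harmonics are thus linear functions of the active ones, continuous in $(\sigma,w)$. Substituting them into the active equations defines $T(\sigma,w)$. By (5), $G(0)=1$ and the zeros of $G$, we have $T(0,w)=T(w)$. A null vector gives a bounded solution of (9), which satisfies

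$$
\|v_n\|\le O(|n|^{-3})\max_{|n'-n|<d}\|v_{n'}\| .
$$

By iteration, $v_n$ decays faster than every power of $|n|$. The Fourier series therefore defines a smooth nonzero mode.

In either setting, for small $\sigma>0$ the function $\det T(\sigma,\cdot)$ still has nonzero winding number on $\partial\mathcal W$. It vanishes at some $w\in\mathcal W$, where the aggregated mG is exponentially unstable. Apply Lemma 3(a), with $\Sigma_-(E)$ at the center of bus $0$. We obtain an exponentially unstable radial mG in which the only DGU of type $\Sigma^\star(\kappa)$ is a leaf. ∎

**Remark 1.** Widely different line resistances are not essential. If $\kappa\gamma>1$, Lemma 3(b) also gives an unstable mG whose lines all have one prescribed resistance. That mG may be meshed and may contain several copies of the request.

## 4 Undecidability of plug-in tests

### 4.1 Encoding of word pairs

We use the following form of the Post correspondence problem; see [17], [18, Theorem 6] and the account in [14, Section 2.10].

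> There is a fixed list of pairs $(u_1,u_1'),\dots,(u_N,u_N')$ of words over $\{1,2\}$ for which the following is undecidable. Given a starting pair $(u_0,u_0')$, is there a finite sequence of indices in $\{1,\dots,N\}$ with $u_0u_{k_1}\cdots u_{k_n}=u_0'u_{k_1}'\cdots u_{k_n}'$?

If there is one, the starting pair is *solvable*. Any pair obtained from it by appending pairs of the list is an *extension*.

For a word $u$, let $\langle u\rangle\in[0,\frac12]$ be the number with base-5 expansion $0.u$. To a pair $(u,u')$ associate

$$
\alpha=5^{-|u|},\quad\alpha'=5^{-|u'|},\quad\delta=\langle u\rangle-\langle u'\rangle,\qquad X=\big(\alpha^2,\ \alpha\alpha',\ \alpha'^2,\ \alpha\delta,\ \alpha'\delta,\ 1-\delta^2\big).
$$

Then $|\delta|\le\frac12$, and

$$
\delta=0\ \text{ if }u=u',\qquad\delta^2\ge\alpha^2/100\ \text{ if }u\ne u'. \tag{14}
$$

Indeed, distinct words padded with zeros first differ at a position $h\le|u|+1$. Hence $|\delta|\ge5^{-h}-2\sum_{k>h}5^{-k}=5^{-h}/2\ge\alpha/10$.

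Appending a pair $(u,u')$ acts by the linear map

$$
(\alpha,\alpha',\delta)\mapsto\big(5^{-|u|}\alpha,\ 5^{-|u'|}\alpha',\ \delta+\langle u\rangle\alpha-\langle u'\rangle\alpha'\big).
$$

Let $W(u,u')$ be the induced $6\times6$ matrix on the monomials $(\alpha^2,\alpha\alpha',\alpha'^2,\alpha\delta,\alpha'\delta,-\delta^2)$. It fixes $e_6$, so it also updates $X$. Its entries have modulus at most one, and a product of such matrices is again of this form.

Write $W_k=W(u_k,u_k')$, let $X_0$ be the vector of the starting pair, and put $\eta=1/(100K)$. On vectors $(x,x',r)\in\mathbb R^6\times\mathbb R^6\times\mathbb R$ define

$$
\begin{aligned}
P_k(x,x',r)&=(0,\ x'+W_kx,\ r),\qquad k=1,\dots,N,\\
P_{\rm back}(x,x',r)&=(x+x',\ 0,\ r),\\
P_{\rm read}(x,x',r)&=(0,\ x',\ r+x_6+x_1/100),\\
P_{\rm loop}(x,x',r)&=(0,\ x'+(x_6-\eta x_1)X_0,\ r+\eta x_1).
\end{aligned} \tag{15}
$$

**Proposition 4.** The following data satisfy Assumption 1 with $d=13$ and $M=39$.

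**(a)** $\mathcal P=\{P_1,\dots,P_N,P_{\rm back},P_{\rm read}\}$ and $b=(X_0,0,0)$. Here $\gamma>1$ if and only if the starting pair is solvable.

**(b)** $\mathcal P=\{P_1,\dots,P_N,P_{\rm back},P_{\rm loop}\}$ and $b=e_6$. Here $\gamma=1$ if the starting pair is solvable, and $\gamma\le1/K$ otherwise.

*Proof.* All maps (15) are idempotent and fix $e_{13}$. They preserve the property that at least one of the blocks $x,x'$ is zero. All except $P_{\rm back}$ act as the identity when $x=0$.

(a) Until $P_{\rm read}$ acts on a nonzero first block, the occupied block is the vector $X$ of an extension, and every extension can be reached. Afterwards the state is $(1-\delta^2+\alpha^2/100)e_{13}$ and no longer changes. This coefficient is positive. By (14), it exceeds one exactly when the two words agree.

(b) In every vector $\Pi b$, the occupied block is $\theta X$ with $0\le\theta\le1$. Here $X$ belongs to an extension, or $X=e_6$, in which case we put $\alpha=\delta=0$. Initially $(\theta,r)=(1,0)$. These two numbers change only when $P_{\rm loop}$ acts on the first block. It resets $X$ to $X_0$ and maps

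$$
\theta\mapsto\theta-\theta(\delta^2+\eta\alpha^2),\qquad r\mapsto r+\theta\eta\alpha^2 .
$$

The increase of $r$ is at most the decrease of $\theta$, so $0\le r\le1$.

If the starting pair is unsolvable, (14) gives $\eta\alpha^2\le\delta^2/K$ at every step. Then $r\le1/K$. If it is solvable, apply $P_{\rm loop}$ once, and then build a solution and apply $P_{\rm loop}$, $n$ times over. This gives $r=1-(1-\eta\alpha^2)^n$, which tends to one.

It remains to bound the products. Follow a unit vector other than $e_{13}$. Until $P_{\rm read}$ or $P_{\rm loop}$ acts on the occupied block, that block is a column $x$ of some $W(u,u')$. After $P_{\rm read}$, the state is constant and has norm at most two. After $P_{\rm loop}$, it has the form $(x_6-\eta x_1)\Pi e_6+\eta x_1e_{13}$, and we have just seen that $\|\Pi e_6\|\le1$. So all entries of all products have modulus at most three, and $M=39$ suffices. ∎

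### 4.2 Consequences for PnP operations

The next two theorems hold in setting (P), and in setting (M) with $m=13$.

**Theorem 2.** There is a PnP stable catalog $\mathcal C$ for which no algorithm decides whether a given request is safe. This remains true under the promise that the request is either safe or harmful.

*Proof.* Take $K=\kappa=1$ and the data of Proposition 4(a). Neither $\mathcal P$ nor the constants $\beta,\varepsilon$ depend on the starting pair, so $\mathcal C=\mathcal C(\mathcal P)$ is fixed. The request is computable from the starting pair. By Theorem 1, it is harmful if the pair is solvable and safe otherwise. ∎

For a request with an adjustable gain, let $\kappa^*$ be the supremum of the $\bar\kappa$ such that all gains in $[0,\bar\kappa]$ are safe.

**Theorem 3.** For every integer $K\ge2$, there are a fixed family of requests $\Sigma^\star(\kappa)$ and a computable family of PnP stable catalogs, with bounded size and controller order, such that each catalog satisfies one of the following:

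1. all gains in $[0,K]$ are safe;
2. all gains in $[0,1]$ are safe, and all gains in $(1,K]$ are harmful.

No algorithm can tell which case holds. In particular, no algorithm approximates $\kappa^*$ within any constant factor.

*Proof.* Use Proposition 4(b), where $b=e_6$ does not depend on the starting pair. By Theorem 1, the first case holds for unsolvable pairs and the second for solvable pairs. An approximation of $\kappa^*$ within a factor $c$ would separate the two cases for $K>c^2$. ∎

Call a *sound plug-in test* any algorithm that grants only safe requests. It may deny a request or run forever. Examples are a search through a computable hierarchy of sufficient LMI conditions, and a search for a proof in a sound formal system.

**Corollary 1.**

**(a)** In both settings, for every sound plug-in test and every integer $K\ge2$, there are infinitely many PnP stable catalogs for which all gains in $[0,K]$ are safe, but the test grants no rational gain in $(1,K]$.

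**(b)** For the catalog of Theorem 2 in setting (M), no computable function of an unsafe request bounds the size of the smallest mG that fails to be asymptotically stable.

*Proof.* (a) Suppose the family of Theorem 3 contained only finitely many such catalogs. Each comes from finitely many starting pairs, since $X_0$ determines the word lengths. Store these pairs. For any other pair, search for a solution while running the test in parallel on all rational gains in $(1,K]$. Exactly one of the two searches succeeds, which decides solvability.

(b) For a given $n$, stability of all mGs with at most $n$ DGUs is a first-order statement over the reals, and so is decidable [19]. A computable bound would contradict Theorem 2. ∎

**Remark 2.** In setting (P), Theorem 2 also holds when each DGU has an arbitrary constant clock offset and stability is required for all offsets.

An offset $t_0$ replaces $P$ by $DPD^{-1}$, with $D=\operatorname{diag}(e^{\iota kt_0})$. Suppose that $\mathcal P$ and $b$ are entrywise nonnegative, and let $p$ be the norm of Lemma 1. Then $v\mapsto p(|v|)$, with entrywise modulus, is a norm satisfying (8). Since $|DPD^{-1}v|\le P|v|$, Proposition 2 applies with this norm, and Theorem 1 holds for all offsets.

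Nonnegative data are provided by [14, Theorem 1(b)]. It gives six fixed rational doubly stochastic $7\times7$ matrices for which it is undecidable, given a rational probability vector $\pi$, whether some product $\Pi$ has $\pi^T\Pi e_1>1/7$. Use their transposes as the $W_k$ in (15), and let $P_{\rm read}$ add $x_1$ to $r$. The proof of Theorem 2 then applies with $b=(\pi,0,0)$, $d=M=15$ and $\kappa=K=7$.

## 5 Conclusions

For resistive DC mGs with periodic controllers, or with LTI controllers and 13 conductors, no line-independent plug-in test is exact, and none has bounded conservativeness. An exact test must therefore restrict the admissible controllers or networks.

Three questions remain open. The first is the LTI case with $2\le m\le12$, which includes bipolar mGs. The second concerns inductive lines, for which Lemma 2 is not available. The third is the effect of tolerances on the installed DGUs, since our catalogs are tuned exactly at the frequencies where (3) holds.

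## Appendix A. Proof of Lemma 3

(a) Let $\lambda$ be the conductance of the star lines, and scale each voltage by the square root of its capacitance. The mG becomes

$$
\dot x=(A(t)-\lambda S)x,\qquad S=S^T\ge0,
$$

where $\operatorname{Ker}S$ consists of the states with equal voltages in each star. Let $Q$ be the orthogonal projector onto this kernel.

Since $S\ge0$, solutions with a given initial state are bounded on $[0,2\pi]$, uniformly in $\lambda$. Variation of constants then gives

$$
\|(I-Q)x(t)\|=O(e^{-c\lambda t})+O(1/\lambda)
$$

for some $c>0$. Hence $Qx$ solves $\frac{d}{dt}Qx=QA(t)Qx$ up to a forcing term that tends to zero in $L^1$. The transition matrix over $[0,2\pi]$ therefore tends to $\Phi Q$, where $\Phi$ is the transition matrix of this reduced system.

In the reduced system each star has a single voltage, and its capacitances and currents add. The states in which DGUs of equal type in a star have equal internal states form an invariant subspace. On it, the dynamics are those of the aggregated mG. So $\Phi Q$ has spectral radius above one, and the claim follows by continuity.

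(b) Perturb the data slightly so that all $\mu_{ia}$ and $Rw_{ij}$ are rational. Multiply all multiplicities and conductances by a common denominator, which does not change the dynamics. Apply (a) with $R\lambda$ an integer. In the resulting unstable mG, every $Rw_{ij}$ is an integer.

Take an integer $n>\max Rw_{ij}$ and replace DGU $i$ by copies $(i,k)$, $k\in\mathbb Z/n\mathbb Z$. For $i<j$, join $(i,k)$ to $(j,k+1),\dots,(j,k+Rw_{ij})$ by lines of resistance $R$. Giving all copies of a DGU the same state turns each solution of the previous mG into a solution of the new one. ∎

## Appendix B. One conductor and time-invariant controllers

We include the decidable case for comparison and do not claim it as new. The sufficiency argument is of the kind used in [4, 20]. Let $z_a(s)$ be the output impedance of type $a$.

**Proposition 5.** For $m=1$ and LTI controllers, a catalog is PnP stable if and only if each type is asymptotically stable in isolation and

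$$
\lambda z_a(s)+\lambda'z_{a'}(s)\ne-1
$$

for all types $a,a'$, all $\lambda,\lambda'\ge0$ and all $s$ with $\operatorname{Re}s\ge0$. For rational data this condition is decidable by [19].

*Proof.* Stability in isolation is necessary, so assume it. Suppose an mG with Laplacian $\mathcal L$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Its mode satisfies $V_i=-z_i(s)I_i$ with $I=\mathcal LV\neq0$. Then $\sum_i|I_i|^2z_i(s)=-V^*\mathcal LV<0$. By Carathéodory's theorem for planar cones, $-1$ is a nonnegative combination of two impedances.

Conversely, suppose that $\lambda z_a(s)+\lambda'z_{a'}(s)=-1$. If one of the two impedances is a negative real number $z$, two such DGUs joined by the resistance $-2z$ have the eigenvalue $s$. Otherwise the impedances are linearly independent over $\mathbb R$, and $\lambda,\lambda'>0$. The relation then also holds, with positive coefficients, at a nearby point with $\operatorname{Re}s>0$. Two buses with multiplicities $1/\lambda$ and $1/\lambda'$, joined by a unit conductance, have this eigenvalue. Lemma 3(b) completes the proof. ∎
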